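# Minimax Rates for the Simultaneous Decorrelation of Matrix Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilinear transformation can split a $p\times q$ matrix time series into blocks that are uncorrelated at all lags. For a sample of length $T$ and eigen-gap $\Delta$, Han, Chen, Zhang and Yao estimate the column transformation with error of order $\Delta^{-1}q\sqrt{\log(pq)/T}$. We show that for Gaussian series the minimax rate is
$$\min\Big\{1,\ \frac1{m\Delta}\Big(\sqrt{\frac q{mT}}+\frac qT\Big)\Big\},$$
where $m\in[1,p]$ is the effective number of rows, provided that $T$ exceeds a power of $\log(pq)$. The rate is attained by the eigenanalysis of a cross-fitted matrix. Up to logarithms, the upper bound holds with $m=1$ under the original assumptions alone, and with general $m$ for many non-Gaussian series. For Gaussian series with small, separated blocks, we also find the minimax rate for the two transformations together. On average over the blocks, they can be recovered once $T\gg p/q+q/p$.

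*Keywords:* Cross-fitting; Decorrelation transformation; Eigenanalysis; Matrix time series; Minimax lower bound.

## 1 Introduction

Let $X_t$ be a $p\times q$ matrix time series observed at $t=1,\dots,T$. Han, Chen, Zhang and Yao (2024), hereafter HCZY, write $X_t=BU_tA^\top$, where $U_t$ consists of submatrices that are uncorrelated at all lags and can therefore be modelled separately. They estimate the column transformation from the eigenvectors of a $q\times q$ matrix $W$ built from autocovariances. Their main result, Theorem 1, bounds the error in $W$ by a quantity with leading term
$$\eta=q\sqrt{\log(pq)/T}.$$
This gives an error of order $\eta/\Delta$ for each column space, where $\Delta$ is an eigen-gap of $W$. They conclude that the problem behaves like the decorrelation of a vector series of dimension $\max(p,q)$.

The bound does not use the fact that every row carries information about $A$. The loss can be large. If the covariance of $\mathrm{vec}(X_t)$ has bounded spectral norm, then $\Delta\le\|W\|\le C/p$, so $\eta/\Delta$ is small only when $T\gg p^2q^2$.

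In this paper we determine the optimal rate. Theorem 1 replaces $\eta$ by $m^{-1}\{\sqrt{q/(mT)}+q/T\}$, where $m$ is an effective number of rows. When $m\asymp p$ and $\Delta\asymp1/p$, the required sample size falls from $p^2q^2$ to $q$, apart from logarithms. Theorem 2 shows that both terms are necessary. Theorem 3 treats series whose blocks are all small, as in the simulations of HCZY. No eigen-gap is needed there, and for large square matrices a bounded sample size gives any prescribed average accuracy.

The method of HCZY extends the time series principal component analysis of Chang, Guo and Yao (2018). Related procedures were studied by Virta and Nordhausen (2017) for tensor series, by Gao (2020) for matrix series, and by Chang, Fang, Qiao and Yao (2024) for functional series. High-dimensional improvements in this literature rely on sparsity, which we do not assume. We know of no earlier rate for the model of HCZY that improves with the other dimension. Such a gain is known for independent matrix normal data, where Franks, Oliveira, Ramachandran and Walter (2021) obtain nearly optimal rates and sample sizes of order $p/q+q/p$. Their covariance is a single Kronecker product. Here each block has its own unknown dynamics, and the differences between these dynamics identify the transformation.

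Several of our tools are borrowed. Sample splitting for quadratic functionals goes back to Bickel and Ritov (1988). Two-term rates for singular subspaces, and lower bounds that integrate out a Gaussian nuisance matrix, appear in Cai and Zhang (2018). Commutators are used for joint block diagonalization by Maehara and Murota (2011); see also Cai and Li (2020). The upper bound in Theorem 3 follows the local entropy method of Le Cam (1973) and Birgé (1983).

Section 2 describes the model and the estimator. Section 3 states the results, and the Appendix proves them. We report no numerical experiments.

## 2 Methodology

### 2.1 Decorrelation transformations

Let $X_t$ be weakly stationary with mean zero, and suppose that
$$X_t=BU_tA^\top,\qquad U_t=(U_{t,i,j})_{i\le n_r,\ j\le n_c}.\tag{1}$$
Here $A$ and $B$ are invertible, $U_{t,i,j}$ is $p_i\times q_j$, $n_c\ge2$, and distinct blocks are uncorrelated at all lags. Write $A=(A_1,\dots,A_{n_c})$, where $A_j$ has $q_j$ columns. We concentrate on the columns; statements for the rows follow by transposition.

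We write $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$ for the spectral, Frobenius and Euclidean norms, and put $\|Z\|_{L^k}=(\mathbb E\|Z\|^k)^{1/k}$. The maximal lag $\tau_0\ge1$ is fixed. Positive constants $C,c$ may change from line to line. They depend only on $\tau_0$ and the constants in the assumptions.

### 2.2 Normalization and identification

Let $x_{t,i}\in\mathbb R^q$ be the $i$-th row of $X_t$, and stack the rows into $x_t\in\mathbb R^{pq}$. Put $\Gamma_\tau=\mathbb Ex_{t+\tau}x_t^\top$. The index $a=(\tau,i,j)$ runs over $|\tau|\le\tau_0$ and $1\le i,j\le p$. Define
$$S_a=\mathbb Ex_{t+\tau,i}x_{t,j}^\top,\quad \Sigma=\frac1p\sum_iS_{0,i,i},\quad V_a=\Sigma^{-1/2}S_a\Sigma^{-1/2},\quad W=\frac1{p^2}\sum_aV_aV_a^\top .$$
This $W$ is the matrix $W^{(1)}$ of HCZY. The targets are the orthogonal projections $P_j$ onto the column spaces of $\Sigma^{-1/2}A_j$.

By (1), $S_a=AD_aA^\top$ and $\Sigma=ADA^\top$ with $D_a$ and $D$ block diagonal. Hence $A_*=\Sigma^{-1/2}AD^{1/2}$ is orthogonal and block diagonalizes every $V_a$. So the $P_j$ are mutually orthogonal, sum to $I$, and commute with every $V_a$ and with $W$. The eigen-gap $\Delta$ is the smallest distance between eigenvalues of $W$ that belong to different $P_j$.

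As in HCZY, an estimator is an orthogonal matrix $\widehat A$, judged up to the order of its columns:
$$\ell(\widehat A)=\min_{G_1,\dots,G_{n_c}}\ \max_j\|\widehat A_{G_j}\widehat A_{G_j}^\top-P_j\| .$$
The minimum is over partitions of $\{1,\dots,q\}$, and $\widehat A_G$ consists of the columns indexed by $G$.

### 2.3 Estimation

Let $n=\lfloor T/3\rfloor-2\tau_0$. Let $\widehat S_a$ be the average of $x_{t+\tau,i}x_{t,j}^\top$ over $\tau_0<t\le\tau_0+n$, and let $\widehat S'_a$ be its average over $T-\tau_0-n<t\le T-\tau_0$. These use the first and last thirds of the sample. Put
$$\widehat\Sigma=\frac1p\sum_i\widehat S_{0,i,i},\qquad \widehat V_a=\widehat\Sigma^{-1/2}\widehat S_a\widehat\Sigma^{-1/2},\qquad \widehat V'_a=\widehat\Sigma^{-1/2}\widehat S'_a\widehat\Sigma^{-1/2},$$
using a pseudo-inverse if necessary, and
$$\widehat W=\frac1{2p^2}\sum_a\big(\widehat V_a\widehat V_a'^\top+\widehat V'_a\widehat V_a^\top\big).\tag{2}$$
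The columns of $\widehat A_*$ are orthonormal eigenvectors of $\widehat W$. The computational cost is of the same order as in HCZY, and $\tau_0$ is the only tuning parameter.

## 3 Theoretical properties

The first three conditions are those of Theorem 1 of HCZY.

**Assumption 1.** The strong mixing coefficients of $\{X_t\}$ satisfy $\alpha(k)\le\exp(-c_0k^{r_1})$, with $0<r_1\le1$.

**Assumption 2.** $\max_i\|S_{0,i,i}\|\le c^*$ and $\Sigma\succeq c_*I$.

**Assumption 3.** Every entry satisfies $\mathbb P(|X_{t,i,j}|\ge x)\le c_1\exp(-c_2x^{r_2})$ for $x>0$, with $0<r_2\le2$.

We call $m\in[1,p]$ an *effective number of rows* if
$$\|\Gamma_0\|\le c^*p/m.\tag{3}$$
Since $\|\Gamma_0\|\le\sum_i\|S_{0,i,i}\|$, the value $m=1$ is always admissible. The value $m=p$ is admissible when $\|\Gamma_0\|\le c^*$. We show in (9) that $\|W\|\le C/m$, so $m\Delta$ is the natural normalized gap and is at most $C$.

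For non-Gaussian series, uncorrelated rows need not carry separate information. The next condition controls their higher-order dependence. For a $pq\times pq$ matrix $H$, put $H^\circ=\Gamma_0^{1/2}H\Gamma_0^{1/2}$.

**Assumption 4.** For all $H$, all $t$, $|\tau|\le\tau_0$ and $k\ge2$,
$$\|x_{t+\tau}^\top Hx_t-\mathbb Ex_{t+\tau}^\top Hx_t\|_{L^k}\le c_3k^{2/r_2}\|H^\circ\|_F .$$

Assumption 3 survives a decrease of $r_2$, so nothing is lost by using one exponent in both.

**Proposition 1.** *Assumption 4 holds, for a sufficiently small $r_2$, in each of the following cases, where $r>0$ is fixed.*

*(a) $x_t=\sum_l\Psi_le_{t-l}$, where all coordinates of all $e_t$ are independent, with mean zero, variance one and $L^k$ norms at most $Ck^{1/r}$.*

*(b) The block series in (1) are mutually independent and of bounded size. After each block is standardized to identity covariance, its coordinates have $L^k$ norms at most $Ck^{1/r}$.*

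The dynamics within a block in (b) may be nonlinear.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\Delta>0$. Let $0<\epsilon\le1/2$, $L=\log(Tpq/\epsilon)$ and $b=1+2/r_1+2/r_2$. Consider any of the following cases:*

*(i) there is no further condition, $m=1$, and $\zeta^2=qL^b/T$;*

*(ii) Assumption 4 and (3) hold, and $\zeta^2=qL^b/T$;*

*(iii) $\{X_t\}$ is Gaussian, (3) holds, and $\zeta^2=\{q+\log(1/\epsilon)\}/T$.*

*If $T\ge CL^{2/r_1}$ and $\zeta\le c$, then with probability at least $1-\epsilon$,*
$$\|\widehat W-W\|\le\frac Cm\Big(\frac\zeta{\sqrt m}+\zeta^2\Big),\qquad \ell(\widehat A_*)\le\frac C{m\Delta}\Big(\frac\zeta{\sqrt m}+\zeta^2\Big).\tag{4}$$
*The second bound also holds without the condition $\zeta\le c$.*

**Remark 1.** (i) Case (i) improves the rate of HCZY by a factor $\sqrt q$, up to logarithms, under the same hypotheses. This part also applies to their own estimator. Indeed, the first bound of Lemma 1 and a union bound show that their estimates of all $V_a$, and hence of $W$, have error at most $C\zeta$ with probability at least $1-\epsilon$.

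(ii) The larger gain comes from $m$. Take $m\asymp p\asymp q$ and $\Delta\asymp1/p$. Then $\eta/\Delta$ is of order $q^2\sqrt{\log q/T}$, whereas case (iii) gives $T^{-1/2}+q/T$.

(iii) The plug-in estimator $\widetilde W$ of HCZY cannot satisfy the first bound in (4) for general $m$. Its lag-zero terms are the blocks of a positive semidefinite matrix with trace $pq$ and rank at most $T$. The squared Frobenius norm of that matrix is at least $(pq)^2/T$, so $\|\widetilde W\|\ge q/T$. As $\|W\|\le C/m$, the error of $\widetilde W$ exceeds $\|W\|$ whenever $T\le cmq$. The cross product in (2) removes this bias.

We turn to lower bounds. Let $\mathcal G(m,\Delta)$ be the class of Gaussian models (1) that have eigen-gap at least $\Delta$ and satisfy Assumptions 1–2 and (3), with $c_0=r_1=1$, $c_*=1/4$ and $c^*=4$.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all integers $T\ge1$, $q\ge2$, $1\le m\le p$ and all $0<\Delta\le c/m$,*
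$$\inf_{\widehat A}\sup_{\mathcal G(m,\Delta)}\mathbb P\left[\ell(\widehat A)\ge c\min\Big\{1,\frac1{m\Delta}\Big(\sqrt{\frac q{mT}}+\frac qT\Big)\Big\}\right]\ge\frac14 .$$

**Remark 2.** (i) Theorems 1(iii) and 2 match up to constants whenever $T\ge C\log^2(Tpq)$. With $m=1$ they also show that Theorem 1(i) is optimal up to logarithms, so a further gain from the rows needs a further condition.

(ii) For a fixed normalized gap $m\Delta$, additional rows help until $m\asymp T/q$. After that the term $q/T$ dominates. It is the price of not knowing the dependence within a large block.

(iii) The subspace bound displayed in Theorem 1 of HCZY has no factor $1/\Delta$. The factor is present in their Lemma 1, from which that bound is derived, and Theorem 2 shows that it cannot be dropped. We have therefore compared with $\eta/\Delta$ throughout.

The term $q/T$ suggests asking what is possible when every block is small. An eigen-gap is then restrictive, since $\Delta\le C/\{m(n_c-1)\}$. We use instead the following condition. The columns are *$\gamma$-separated* if, for every symmetric $M$,
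$$\frac1p\sum_a\|V_aM-MV_a\|_F^2\ge\gamma\min_{z\in\mathbb R^{n_c}}\Big\|M-\sum_jz_jP_j\Big\|_F^2.\tag{5}$$
To interpret it, suppose that $A$ and $B$ are orthogonal and that the blocks are scalar series with unit variance and autocorrelations $\rho_{ij}(\tau)$. Writing $M$ in the basis $A$ shows that (5) is equivalent to
$$\frac1p\sum_{i}\sum_{|\tau|\le\tau_0}\{\rho_{ij}(\tau)-\rho_{ik}(\tau)\}^2\ge\gamma\qquad(j\ne k).\tag{6}$$
This can hold with a fixed $\gamma$ as $p$ and $q$ grow.

Let $\mathcal H(d,\gamma)$ be the class of Gaussian models (1) such that all $p_i,q_j\le d$, Assumption 1 holds with $c_0=r_1=1$, $I/4\preceq\Gamma_0\preceq4I$, and both $X_t$ and $X_t^\top$ have $\gamma$-separated columns. Let $\Pi_i$ be the analogues of $P_j$ for $X_t^\top$. An estimator now consists of two families, $\{\widehat P_k\}$ and $\{\widehat\Pi_k\}$, each made of mutually orthogonal nonzero projections that sum to the identity. Its loss is
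$$\bar\ell^{\,2}=\sum_j\frac{q_j}q\min_k\|P_j-\widehat P_k\|^2+\sum_i\frac{p_i}p\min_k\|\Pi_i-\widehat\Pi_k\|^2 .$$
The block sizes and the numbers of blocks are unknown.

**Theorem 3.** *Let $p,q\ge2$, $d\ge1$ and $0<\gamma\le1/16$. With $C$ depending only on $d$ and $\tau_0$,*
$$\inf\ \sup_{\mathcal H(d,\gamma)}\mathbb E\,\bar\ell^{\,2}\le C\min\Big\{1,\frac1{\gamma T}\Big(\frac pq+\frac qp\Big)\Big\}.$$
*If $\min(p,q)\ge16\log\max(p,q)$, the reverse inequality holds with a positive absolute constant in place of $C$.*

**Remark 3.** For fixed $d$ and $\gamma$, and under the stated condition on $p$ and $q$, consistent estimation is possible if and only if $T/(p/q+q/p)\to\infty$. In the same setting $\Delta\le C/(pq)$, so $\eta/\Delta$ is small only when $T\gg p^2q^4$.

Theorem 3 has two limitations that Theorem 1 does not. Its loss is an average over blocks, and its estimator is an exhaustive search. We do not know whether either can be removed. We also do not revisit the polynomial-tail theorem or the grouping algorithm of HCZY.

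## Appendix: Proofs

We use the following published results.

**(F1)** If $\xi,\xi'$ are measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$, then $|\mathrm{Cov}(\xi,\xi')|\le8\alpha^{1/2}\|\xi\|_{L^4}\|\xi'\|_{L^4}$ (Hall and Heyde, 1980, Corollary A.2).

**(F2)** For independent centred $q\times q$ matrices $Y_l$ and $k\ge\max(2,\log q)$,
$$\Big\|\sum Y_l\Big\|_{L^k}\le C\sqrt k\,\Big(\Big\|\sum\mathbb EY_lY_l^\top\Big\|+\Big\|\sum\mathbb EY_l^\top Y_l\Big\|\Big)^{1/2}+Ck\big(\mathbb E\max\|Y_l\|^k\big)^{1/k}.$$
This is Theorem A.1 of Chen, Gittens and Tropp (2012), after symmetrization and self-adjoint dilation.

**(F3)** For $g\sim N(0,\Omega)$ with $\|\Omega\|\le C$, we have $\mathbb P(|g^\top Qg-\mathbb Eg^\top Qg|>y)\le2\exp\{-c\min(y^2/\|Q\|_F^2,\ y/\|Q\|)\}$ (Rudelson and Vershynin, 2013).

**(F4)** Let $P,P'$ be spectral projections of symmetric matrices $M,M'$, for two sets at distance $\delta>0$. Then $\|PP'\|\le\pi\|M-M'\|/(2\delta)$ (Bhatia, 1997, Section VII.3). The sets may interlace.

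**(F5)** The singular values of an $N_1\times N_2$ standard Gaussian matrix, $N_1\le N_2$, lie within $\sqrt{N_1}+y$ of $\sqrt{N_2}$ with probability at least $1-2e^{-y^2/2}$ (Davidson and Szarek, 2001).

**(F6)** Any $l\ge\nu$ real polynomials of degree at most $5$ in $\nu$ variables realize at most $(20el/\nu)^\nu$ strict sign patterns (Warren, 1968).

### A.1 Upper bounds

**Proof of Proposition 1.** In both cases
$$x_{t+\tau}^\top Hx_t=\sum_{l,l'}\xi_l^\top Q_{ll'}\xi_{l'},$$
where the $\xi_l$ are independent centred vectors of bounded dimension. In (a) they are the scalar innovations. In (b), $\xi_l$ collects the standardized block $l$ at times $t$ and $t+\tau$. In either case $Q=M_1^\top HM_2$ with $M_1M_1^\top=M_2M_2^\top=\Gamma_0$, so $\|Q\|_F=\|H^\circ\|_F$.

For martingale differences $d_l$, Burkholder's and Minkowski's inequalities give $\|\sum d_l\|_{L^k}\le k(\sum\|d_l\|_{L^k}^2)^{1/2}$. Apply this once to the centred diagonal terms. Apply it to the inner and then the outer sum in $\sum_l\xi_l^\top\sum_{l'<l}(Q_{ll'}+Q_{l'l}^\top)\xi_{l'}$. The result is the bound $Ck^{2+2/r}\|Q\|_F$. Infinite sums follow by Fatou's lemma. ∎

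Let $\mathcal I$ be an interval of $n$ integers with $T/4\le n\le T$. We first record a consequence of (F3). If $\{X_t\}$ is Gaussian and satisfies Assumption 1, then
$$\mathbb P\Big(\Big|\frac1n\sum_{t\in\mathcal I}\sum_{|\tau|\le\tau_0}(x_{t+\tau}^\top H_\tau x_t-\mathbb Ex_{t+\tau}^\top H_\tau x_t)\Big|>y\Big)\le2\exp\Big\{-cn\min\Big(\frac{y^2}{\sum_\tau\|H_\tau^\circ\|_F^2},\frac y{\max_\tau\|H^\circ_\tau\|}\Big)\Big\}.\tag{7}$$
To see this, write $x_t=\Gamma_0^{1/2}g_t$, with $g_t$ defined by the pseudo-inverse. Two centred Gaussian variables with correlation $\rho$ are both positive with probability $1/4+\arcsin(\rho)/(2\pi)$. Hence $\|\mathbb Eg_tg_{t'}^\top\|\le2\pi\alpha(|t-t'|)$ for $t\ne t'$, and the stacked vector $(g_t)_t$ has covariance of norm at most $C$. The quadratic form has blocks $H_\tau^\circ/n$ in positions $(t+\tau,t)$, so (F3) gives (7).

For a family $(S_a)$, let $\mathbf S$ be the matrix with $q$ rows obtained by placing the blocks $S_a/p$ side by side. Put
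$$E_a=\frac1n\sum_{t\in\mathcal I}x_{t+\tau,i}x_{t,j}^\top-S_a,$$
and form $\mathbf E$ in the same way. Let $k=2\lceil L\rceil$ in cases (i) and (ii), and $k=2\lceil\log(q/\epsilon)\rceil$ in case (iii).

**Lemma 1.** *In each case of Theorem 1, if $\zeta\le1$, then*
$$\|E_a\|_{L^k}\le C\zeta,\qquad\Big\|\frac1p\sum_iE_{0,i,i}\Big\|_{L^k}\le\frac{C\zeta}{\sqrt m},\qquad\|\mathbf C\mathbf E^\top\|_{L^k}\le\frac{C\zeta}m,$$
*for every deterministic $\mathbf C$ of the same size as $\mathbf E$ with $\|\mathbf C\|\le1$.*

**Proof.** *Step 1: the three scales.* Each matrix has the form $\bar Z=n^{-1}\sum_{t\in\mathcal I}Z_t$, where $Z_t$ is a centred $q\times q$ function of $X_{t-\tau_0},\dots,X_{t+\tau_0}$. Put $\sigma=1$, $m^{-1/2}$ and $m^{-1}$, respectively. For unit vectors $u,v$, the variable $u^\top Z_tv$ is a centred version of $\sum_\tau x_{t+\tau}^\top H_\tau x_t$. We claim that
$$\Big(\sum_\tau\|H_\tau^\circ\|_F^2\Big)^{1/2}\le c^*\sigma.\tag{8}$$

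For the first matrix, the only nonzero $H_\tau$ is $(e_i\otimes u)(e_j\otimes v)^\top$, and (8) follows from Assumption 2. For the second, $H_0=p^{-1}(I_p\otimes u)(I_p\otimes v)^\top$, and
$$\|H_0^\circ\|_F\le p^{-1}\|\Gamma_0\|^{1/2}\|\Gamma_0^{1/2}(I_p\otimes v)\|_F\le p^{-1}(c^*p/m)^{1/2}(c^*p)^{1/2}.$$
For the third, let $C_a$ be the $q\times q$ blocks of $\mathbf C$. The $(i,j)$ block of $H_\tau$ is $p^{-1}vu^\top C_{\tau,i,j}$. Thus $\sum_\tau\|H_\tau\|_F^2=p^{-2}|\mathbf C^\top u|^2\le p^{-2}$, and (3) gives (8).

*Step 2: case (iii).* Apply (7) and (8) on the product of two $1/4$-nets of the unit sphere, each of size at most $9^q$. For $y>0$, with probability at least $1-2e^{-y}$,
$$\|\bar Z\|\le C\sigma\{\sqrt{(q+y)/n}+(q+y)/n\}.$$
Integrating the tail gives $\|\bar Z\|_{L^k}\le C\sigma\zeta$.

*Step 3: moments in cases (i) and (ii).* We show that
$$\|\mathbb EZ_tZ_t^\top\|+\|\mathbb EZ_t^\top Z_t\|\le C\sigma^2qL^{2/r_2},\qquad\|Z_t\|_{L^{4k}}\le C\sigma qL^{2/r_2}.\tag{$*$}$$
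In case (ii), Assumption 4 and (8) give $\|u^\top Z_tv\|_{L^s}\le C\sigma s^{2/r_2}$ for all $s\ge2$. For the first inequality, take $s=2$ and sum the squares over one orthonormal basis. For the second, take $s=4k$ and bound the spectral norm by the Frobenius norm.

In case (i), $\sigma=1$. The second matrix is an average of matrices of the first type and needs no separate treatment. Let $Z$ be the summand before centring. For the third matrix, $Z=p^{-1}\sum_{\tau,i}(\mathbf C_{\tau i}x_t)x_{t+\tau,i}^\top$, where $\mathbf C_{\tau i}=(C_{\tau,i,1},\dots,C_{\tau,i,p})$. Set
$$R=\frac1p\sum_{|\tau|\le\tau_0}|x_{t+\tau}|^2,\qquad\xi=\frac1p\sum_{\tau,i}(u^\top\mathbf C_{\tau i}x_t)^2,\qquad\xi'=\frac1p\sum_{\tau,i}(v^\top x_{t+\tau,i})^2 .$$
The Cauchy–Schwarz inequality and $\|\mathbf C\|\le1$ give
$$|Z^\top u|^2\le R\xi,\qquad|Zv|^2\le R\xi',\qquad\max(\xi,\xi')\le R .$$
Moreover $\mathbb E\xi\le\|\Gamma_0\|/p\le c^*$ and $\mathbb E\xi'\le C$. For the first matrix, the same relations hold with $R=|x_{t+\tau,i}|^2+|x_{t,j}|^2$, $\xi=(u^\top x_{t+\tau,i})^2$ and $\xi'=(v^\top x_{t,j})^2$.

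Assumption 3 gives $\|R\|_{L^s}\le Cqs^{2/r_2}$. Since $\|Z\|\le R$, the second inequality in $(*)$ follows. By Hölder's inequality and $k\ge\log q$,
$$\mathbb ER\xi\le(\mathbb ER^{k+1})^{1/k}(\mathbb E\xi)^{1-1/k}\le CqL^{2/r_2},$$
and likewise for $\xi'$. Centring decreases both matrix second moments, so $(*)$ holds.

*Step 4: blocking.* Split $\mathcal I$ into consecutive intervals of length $h=2\tau_0+\lceil C_0L^{2/r_1}\rceil$, the last possibly shorter. Let $Y$ be the sum of $Z_t$ over the odd-numbered intervals. Let $Y^*$ be the corresponding sum of independent copies of the interval sums.

The quantity $\mathrm{tr}\{(YY^\top)^{k/2}\}$ is a sum of at most $(nq)^k$ products of $k$ entries of the $Z_t$. Group the factors of each product by interval, and separate the groups one at a time using (F1) and Hölder's inequality. The expectation of the product changes by at most $8k\,\alpha(h-2\tau_0)^{1/2}M^k$, where $M=C\sigma qL^{2/r_2}$. Since $\log(nqM/\sigma)\le CL$, a sufficiently large $C_0$ gives
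$$\mathbb E\|Y\|^k\le\mathbb E\,\mathrm{tr}\{(YY^\top)^{k/2}\}\le q\,\mathbb E\|Y^*\|^k+\sigma^k .$$

The squared lengths of the intervals sum to at most $nh$, and $n^{1/k}\le e$. So (F2), $(*)$ and Minkowski's inequality give
$$\|Y^*\|_{L^k}\le C\sigma\big\{(knhqL^{2/r_2})^{1/2}+khqL^{2/r_2}\big\}\le C\sigma n(\zeta+\zeta^2).$$
The even-numbered intervals are treated in the same way. Finally $q^{1/k}\le e$ and $1/n\le C\zeta$. ∎

From now on, $\mathbf E=\widehat{\mathbf S}-\mathbf S$ and $\mathbf E'=\widehat{\mathbf S}'-\mathbf S$ refer to the two subsamples of Section 2.3.

**Lemma 2.** *Under the conditions of Theorem 1, $\|\mathbf C\mathbf E'^\top\|_{L^k}\le C\zeta/m$ for every random $\mathbf C$ that is a function of $X_1,\dots,X_{\lfloor T/3\rfloor}$ and satisfies $\|\mathbf C\|\le1$.*

**Proof.** Let $Y=\mathbf C\mathbf E'^\top$. Let $Y^*$ be the same product with $\mathbf C$ replaced by a copy independent of $\mathbf E'$. Conditioning on that copy, Lemma 1 gives $\|Y^*\|_{L^k}\le C\zeta/m$.

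The trace of $(YY^\top)^{k/2}$ is a sum of $\{(2\tau_0+1)p^2q^2\}^k$ products. Each contains $k$ entries of $\mathbf C$, which are bounded by one, and $k$ entries of $\mathbf E'$, whose $L^{4k}$ norms are at most $CL^{2/r_2}$. By (F1),
$$\mathbb E\|Y\|^k\le q\,\mathbb E\|Y^*\|^k+8\alpha(\lfloor T/3\rfloor)^{1/2}(Cp^2q^2L^{2/r_2})^k .$$
We have $\zeta/m\ge1/(p\sqrt T)$ and $k\le CL$. Hence the last term is at most $(\zeta/m)^k$ once $T^{r_1}$ exceeds a large multiple of $L^2$. ∎

**Proof of Theorem 1.** For each $\tau$ and $i$,
$$\Big\|\sum_jS_{\tau,i,j}S_{\tau,i,j}^\top\Big\|=\|\mathbb Ex_{t+\tau,i}x_t^\top\|^2\le c^*\|\Gamma_0\| .$$
Put $K=I\otimes\Sigma^{-1}$ and $\widehat K=I\otimes\widehat\Sigma^{-1}$. Then $W=\Sigma^{-1/2}\mathbf SK\mathbf S^\top\Sigma^{-1/2}$, and (3) gives
$$\|\mathbf S\|^2\le C/m,\qquad\Delta\le\|W\|\le C/m.\tag{9}$$

Since $\|\mathbf E\|^2\le p^{-2}\sum_a\|E_a\|^2$, Lemma 1 gives $\|\mathbf E\|_{L^k}\le C\zeta$. Apply Lemma 1 also with $\mathbf C=\mathbf SK/\|\mathbf SK\|$, and Lemma 2 with $\mathbf C=\widehat{\mathbf S}\widehat K/\|\widehat{\mathbf S}\widehat K\|$, where $0/0=0$. By Markov's inequality, with probability at least $1-4e^{-k}\ge1-\epsilon$,
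$$\|\mathbf E\|\le C\zeta,\quad\|\widehat\Sigma-\Sigma\|\le\frac{C\zeta}{\sqrt m},\quad\|\mathbf SK\mathbf E^\top\|\le\frac{C\zeta}m\|\mathbf SK\|,\quad\|\widehat{\mathbf S}\widehat K\mathbf E'^\top\|\le\frac{C\zeta}m\|\widehat{\mathbf S}\widehat K\| .$$
On this event, for $\zeta\le c$, we have $\widehat\Sigma\succeq c_*I/2$ and $\|\widehat{\mathbf S}\|\le C(m^{-1/2}+\zeta)$. Both $\|\widehat K-K\|$ and $\|\widehat\Sigma^{-1/2}-\Sigma^{-1/2}\|$ are at most $C\zeta/\sqrt m$. Now
$$\widehat{\mathbf S}\widehat K\widehat{\mathbf S}'^\top-\mathbf SK\mathbf S^\top=\widehat{\mathbf S}\widehat K\mathbf E'^\top+\mathbf EK\mathbf S^\top+\widehat{\mathbf S}(\widehat K-K)\mathbf S^\top ,$$
and each of the three terms has norm at most $C(\zeta/m)(m^{-1/2}+\zeta)$. The matrix $\widehat W$ is the symmetric part of $\widehat\Sigma^{-1/2}\widehat{\mathbf S}\widehat K\widehat{\mathbf S}'^\top\widehat\Sigma^{-1/2}$. By (9), the two outer factors contribute a further error of at most $C\zeta m^{-3/2}$. This proves the first bound in (4).

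It remains to show that $\ell(\widehat A_*)\le4\|\widehat W-W\|/\Delta$. Since $\ell\le1$, we may assume $\|\widehat W-W\|\le\Delta/4$. Order the eigenvalues of both matrices decreasingly, and let $G_j$ index the eigenvalues of $W$ that belong to $P_j$. Let $\widehat P_j$ project onto the eigenvectors of $\widehat W$ indexed by $G_j$. By Weyl's inequality, their eigenvalues are at distance at least $3\Delta/4$ from the eigenvalues of $W$ outside $G_j$, and they are distinct from the other eigenvalues of $\widehat W$. The projections $\widehat P_j$ and $P_j$ have equal rank, so (F4) gives
$$\|\widehat P_j-P_j\|=\|\widehat P_j(I-P_j)\|\le\frac{2\pi}{3\Delta}\|\widehat W-W\| .$$
If $\zeta>c$, the second bound in (4) holds trivially for large $C$, by (9). ∎

### A.2 Lower bounds

Let $r=\lfloor q/2\rfloor$. For an orthogonal matrix $O$, let $P_O$ be the projection onto its first $r$ columns. For covariance matrices $\Omega,\Omega'\succeq\lambda I$, bounding the Kullback–Leibler divergence by its symmetrized version gives
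$$\mathrm{KL}\{N(0,\Omega),N(0,\Omega')\}\le\|\Omega-\Omega'\|_F^2/(2\lambda^2).\tag{10}$$

**Lemma 3.** *There are absolute constants $c_4,c_5\in(0,1/8]$ with the following property. Suppose laws $\mathbb Q_O$ satisfy $\mathrm{KL}(\mathbb Q_O,\mathbb Q_{O'})\le J\|O-O'\|_F^2$, and put $s=c_4\min(1,\sqrt{q/J})$. Then there is a finite set $\mathcal O$ of orthogonal matrices such that*
$$\|O-I\|\le s,\qquad2\|O-O'\|_F\ge\|P_O-P_{O'}\|_F\ge c_5s\sqrt q$$
*for distinct $O,O'\in\mathcal O$. Moreover, for any disjoint events $(\mathcal E_O)_{O\in\mathcal O}$, some $O$ has $\mathbb Q_O(\mathcal E_O)\le1/2$.*

**Proof.** Consider $(q-r)\times r$ matrices $Z$. They form a space of dimension $D=r(q-r)\ge q^2/5$. By (F5) and the lower tail of the chi-square law, a standard Gaussian $Z$ satisfies $\|Z\|_F\ge32c_5\sqrt q\,\|Z\|$ with probability at least $1/2$, if $c_5$ is small. Hence $\{\|Z\|\le s\}$ contains at least half the volume of the Frobenius ball of radius $32c_5s\sqrt q$. A maximal subset of $\{\|Z\|\le s\}$ that is $c_5s\sqrt q$-separated in Frobenius norm therefore has at least $32^D/2\ge16^D$ points.

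For each such point put
$$K=\begin{pmatrix}0&-Z^\top\\Z&0\end{pmatrix},\qquad O=e^K .$$
Then $\|O-I\|\le s$. Expanding the exponentials gives $P_O=P_I+(KP_I-P_IK)+R(K)$, with $\|R(K)-R(K')\|_F\le Cs\|K-K'\|_F$. Also $\|KP_I-P_IK\|_F=\|K\|_F=\sqrt2\|Z\|_F$, and this term is linear in $Z$. For small $c_4$ it follows that $\|P_O-P_{O'}\|_F\ge\|Z-Z'\|_F$.

All pairwise divergences are at most $4Jqs^2\le4c_4^2q^2\le\frac14\log|\mathcal O|$. Since $|\mathcal O|\ge16$, Fano's inequality bounds the average of the $\mathbb Q_O(\mathcal E_O)$ by $1/2$. ∎

**Proof of Theorem 2.** Put $\delta=m\Delta$. We use models with $B=I$, $n_r=1$, $A=O$ and two column blocks, for which $P_1=P_O$.

*Step 1: reductions.* Given an estimator $\widehat A$, let $\mathcal E_O$ be the event that $\|\widehat A_G\widehat A_G^\top-P_O\|<c_5s/2$ for some $G$. These events are disjoint. Indeed, suppose that $\mathcal E_O$ and $\mathcal E_{O'}$ both occur, with sets $G$ and $G'$. The two estimated projections are then at distance less than $4s+c_5s<1$, so $G=G'$. Hence $\|P_O-P_{O'}\|<c_5s$, which forces $O=O'$. Outside $\mathcal E_O$, the loss is at least $c_5s/2$.

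It suffices to construct a series $Y_t$ with $m'\in[m/2,m]$ rows, with covariance between $I/2$ and $2I$, and with eigen-gap at least $\Delta$. Given $Y_t$, form $X_t$ by stacking $\lfloor p/m'\rfloor$ copies of it and padding with zero rows. This multiplies $\Sigma$ by a scalar in $[1/2,1]$ and leaves $W$ and the $P_j$ unchanged. Assumption 2 and (3) then hold with the stated constants. The series below are $1$-dependent, so Assumption 1 holds because $\alpha(1)\le1/4<e^{-1}$.

*Step 2: the first term.* Let the $m$ rows of $Y_t$ be independent Gaussian series with covariance $I$, lag-one autocovariance $I/4+\delta P_O$, and no correlation at longer lags. For $\delta\le1/8$ such series exist, and the covariance of the whole sample is at least $I/4$. Here
$$W=m^{-1}\{I+2(I/4+\delta P_O)^2\},$$
whose eigen-gap is $(\delta+2\delta^2)/m\ge\Delta$. By (10), the divergence is at most $16mT\delta^2\|P_O-P_{O'}\|_F^2$. Lemma 3 with $J=64mT\delta^2$ gives the lower bound
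$$c\min\{1,\delta^{-1}\sqrt{q/(mT)}\}.$$
For $m<64$ this already proves the theorem, because $\min\{1,q/(\delta T)\}\le\min\{1,\delta^{-1}\sqrt{q/T}\}$.

*Step 3: a family for the second term.* Let $m\ge64$, $h=\lfloor m/2\rfloor$, $N=hr$ and $\theta=16\delta\le1/100$. Write $O=(O_1,O_2)$, where $O_1$ has $r$ columns. The $Y_t$ will be independent over time, with $h\times q$ upper and lower halves $F_t$ and $F'_t$.

Let $F_t$, $F'_tO_2$ and $e_t\in\mathbb R^N$ be independent and standard Gaussian. Let $f_t$ and $f'_t$ stack the rows of $F_tO_1$ and $F'_tO_1$. For an $N\times N$ matrix $\Theta$, set
$$f'_t=\sqrt\theta\,\Theta f_t+\sqrt{1-\theta}\,e_t .$$
Partition $\Theta$ into $r\times r$ blocks $\Theta_{ij}$. Call $\Theta$ *good* if $\|\Theta\|\le3$ and $\sum_{i,j}\Theta_{ij}\Theta_{ij}^\top\succeq hI/2$. Suppose its entries are independent $N(0,1/N)$ variables. Then $\Theta$ is good with probability at least $3/4$, by (F5) applied to $\Theta$ and to the $r\times h^2r$ matrix formed by its blocks.

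For good $\Theta$, the covariance of $Y_t$ is within $3\sqrt\theta+8\theta\le1/2$ of $I$. On the second column block, $W=I/(2h)$. On the first block, the $2h$ symmetric matrices $V_{0,i,i}$ have average $I$, so $\sum_iV_{0,i,i}^2\succeq2hI$. The terms that pair a row of $F'_t$ with a row of $F_t$ add
$$\theta\,\Sigma^{-1/2}\Big(\sum_{i,j}\Theta_{ij}\Sigma^{-1}\Theta_{ij}^\top\Big)\Sigma^{-1/2}\succeq\frac{\theta h}8I,$$
where $\Sigma$ is restricted to this block. The remaining terms are positive semidefinite. Dividing by $(2h)^2$ shows that the eigen-gap is at least $\theta/(32h)\ge\Delta$.

*Step 4: integrating out $\Theta$.* Let $\mathbb Q_O$ be the law of the sample when $\Theta$ has the untruncated Gaussian distribution above. The law of $(F_t)$ does not depend on $O$. Given $(F_t)$, the $h$ rows of $(F'_t)_{t\le T}$ are independent Gaussian vectors in $\mathbb R^{Tq}$ with covariance
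$$\Omega_O=I+\theta D_O\otimes P_O\succeq(1-\theta)I,\qquad D_O(t,t')=N^{-1}\mathrm{tr}(F_tP_OF_{t'}^\top)-\mathbf 1\{t=t'\}.$$
The entries of $D_O$ are centred. For symmetric $M$, the variance of $\mathrm{tr}(F_tMF_{t'}^\top)$ is at most $2h\|M\|_F^2$. Therefore
$$\mathbb E\|D_O\|_F^2\le\frac{2T^2}N,\qquad r\,\mathbb E\|D_O-D_{O'}\|_F^2\le\frac{2T^2}N\|P_O-P_{O'}\|_F^2 .$$
It follows that $\mathbb E\|\Omega_O-\Omega_{O'}\|_F^2\le8\theta^2T^2\|P_O-P_{O'}\|_F^2/N$. The chain rule and (10) give
$$\mathrm{KL}(\mathbb Q_O,\mathbb Q_{O'})\le\frac{16\theta^2T^2}r\|P_O-P_{O'}\|_F^2 .$$

Lemma 3 applies with $J=C\delta^2T^2/q$, so $s\asymp\min\{1,q/(\delta T)\}$. For some $O$ we have $\mathbb Q_O(\mathcal E_O^c)\ge1/2$. Bad matrices $\Theta$ have probability at most $1/4$, so some good $\Theta$ gives $\mathcal E_O^c$ probability at least $1/4$. Taking the larger of the bounds in Steps 2 and 4 completes the proof. ∎

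### A.3 Small blocks

The next lemma combines the random separation argument of Dudley (1978) with Warren's bound. See Zhang and Kileel (2023) for related covering estimates.

**Lemma 4.** *Let $f$ be a polynomial map of degree at most $5$ from $\mathbb R^\nu$ to a Euclidean space, and let $\rho\ge1$. Any $\beta$-separated subset of $f(\mathbb R^\nu)$ contained in a ball of radius $\rho\beta$ has at most $(C\rho)^{2\nu}$ points.*

**Proof.** Translate the centre of the ball to zero. Suppose that there are $M\ge e^\nu$ points, and lift each point $z$ to $(z,\rho\beta)$. Two lifted points form with the origin a triangle of area at least $\rho\beta^2/2$, and both have length at most $\sqrt2\rho\beta$. The angle between them is therefore at least $1/(2\rho)$.

A standard Gaussian linear functional gives the two lifted points opposite signs with probability at least $1/(2\pi\rho)$. By a union bound, some $l=\lceil4\pi\rho\log M\rceil$ functionals give all $M$ points distinct strict sign patterns. Put $x=(\log M)/\nu$. Then (F6) gives $e^x\le C\rho x\le C\rho e^{x/2}$, which proves the claim. ∎

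**Proof of Theorem 3.** *Step 1: estimating the autocovariances.* In the upper bound, constants may depend on $d$. Since $\bar\ell^{\,2}\le2$, we may assume that $T$ exceeds a large constant. Let $\mathcal K$ be the set of arrays $\Gamma=(\Gamma_\tau)_{|\tau|\le\tau_0}$ generated by $\mathcal H(d,\gamma)$, with the Frobenius norm. All their components satisfy $\|\Gamma_\tau\|\le4$.

For given block sizes, $\Gamma_\tau=(B\otimes A)D_\tau(B\otimes A)^\top$, where $D_\tau$ has a fixed support of at most $d^2pq$ entries. So $\mathcal K$ lies in a union of at most $2^{p+q}$ images of polynomial maps of degree $5$ in
$$\nu=p^2+q^2+(2\tau_0+1)d^2pq$$
variables.

Put $\beta^2=C_0\nu/T$. Fix a maximal $\beta$-separated subset $\mathcal N$ of $\mathcal K$, and attach a model in $\mathcal H(d,\gamma)$ to each of its points. Let $\widehat\Gamma$ be the array with blocks $\widehat S_a$, and let $\widetilde\Gamma$ be a nearest point to it in $\mathcal N$. The estimator returns the projections $\widetilde P_k$ and $\widetilde\Pi_k$ of the attached model.

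Choose $\Gamma^*\in\mathcal N$ within $\beta$ of the true $\Gamma$. If $\widetilde\Gamma=\Gamma^*+H$ and $\|H\|_F\ge4\beta$, then minimality gives
$$\langle H,\widehat\Gamma-\Gamma\rangle\ge\|H\|_F^2/2-\beta\|H\|_F\ge\|H\|_F^2/4 .$$
Since $\|H_\tau\|\le8$, inequality (7) bounds the probability of this event, for fixed $H$, by $2\exp(-cT\|H\|_F^2)$. By Lemma 4, for integers $\rho\ge4$ and large $C_0$,
$$\mathbb P\{\rho\beta\le\|\widetilde\Gamma-\Gamma^*\|_F<(\rho+1)\beta\}\le2^{p+q+1}\{C(\rho+1)\}^{2\nu}e^{-cC_0\nu\rho^2}\le e^{-\rho^2}.$$
Hence $\mathbb E\|\widetilde\Gamma-\Gamma\|_F^2\le C\nu/T$.

*Step 2: from autocovariances to projections.* Tildes denote quantities of the selected model. We have $\sqrt p\,\|\widetilde\Sigma-\Sigma\|_F\le\|\widetilde\Gamma_0-\Gamma_0\|_F$, and the inverse square root is Lipschitz in Frobenius norm on matrices with spectrum in $[1/4,4]$. The $V_{\tau,i,j}$ are the blocks of $(I_p\otimes\Sigma^{-1/2})\Gamma_\tau(I_p\otimes\Sigma^{-1/2})$. Therefore
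$$\Lambda:=\sum_a\|\widetilde V_a-V_a\|_F^2\le C\|\widetilde\Gamma-\Gamma\|_F^2 .$$

Put $w_{jk}=\mathrm{tr}(P_j\widetilde P_k)\ge0$. Then $\sum_kw_{jk}=q_j$ and $\sum_jw_{jk}=\widetilde q_k$. The squared distance from $\widetilde P_k$ to the span of the $P_j$ is $\sum_jw_{jk}(1-w_{jk}/q_j)$. Apply (5) with $M=\widetilde P_k$, which commutes with $\widetilde V_a$, and sum over $k$. Since $\sum_k\|E\widetilde P_k-\widetilde P_kE\|_F^2\le2\|E\|_F^2$ for every matrix $E$, we obtain
$$\sum_{j,k}w_{jk}(1-w_{jk}/q_j)\le\frac{2\Lambda}{\gamma p}.$$
Exchanging the two models gives the same bound with $\widetilde q_k$ in place of $q_j$. Also
$$\|P_j-\widetilde P_k\|_F^2=q_j+\widetilde q_k-2w_{jk}\le d\{(1-w_{jk}/q_j)+(1-w_{jk}/\widetilde q_k)\}.$$
Consequently
$$\sum_j\frac{q_j}q\min_k\|P_j-\widetilde P_k\|^2\le\frac1q\sum_{j,k}w_{jk}\|P_j-\widetilde P_k\|_F^2\le\frac{4d\Lambda}{\gamma pq}.$$
The rows are handled by transposition. Since $\nu/(pq)\le C(p/q+q/p)$, the upper bound follows.

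*Step 3: the lower bound.* By symmetry, assume $q\ge p$. There is a $p\times q$ sign matrix $(\omega_{ij})$ in which any two columns differ in at least $p/4$ places and any two rows differ in at least $q/4$ places. Indeed, by Hoeffding's inequality, a random sign matrix fails with probability at most $\binom q2e^{-p/8}+\binom p2e^{-q/8}<1$.

Let the entries of $U_t$ be independent Gaussian MA(1) series with unit variance and lag-one correlations $\sqrt\gamma\,\omega_{ij}$. Put $X_t=U_tO^\top$. By (6) and its transposed version, this model belongs to $\mathcal H(d,\gamma)$. The covariance of the whole sample is at least $I/2$, so (10) gives a divergence of at most $16\gamma pT\|O-O'\|_F^2$. Apply Lemma 3, for which $s^2\asymp\min\{1,q/(\gamma pT)\}$.

Let $O,O'\in\mathcal O$ have columns $o_j,o'_j$. Let $y_j$ and $y'_j$ be the spectral distances from $o_jo_j^\top$ and $o'_jo_j'^\top$ to their nearest estimated projections. Put $z_j=\|o_jo_j^\top-o'_jo_j'^\top\|$, so that $|o_j-o'_j|/\sqrt2\le z_j\le2s\le1/4$.

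If the two nearest projections coincide, then $z_j\le y_j+y'_j$. If they differ, they are at distance one, so $y_j+y'_j\ge3/4\ge z_j$. In either case $z_j\le y_j+y'_j$. Writing $\bar\ell_O$ for the loss under $O$, we get
$$\|O-O'\|_F^2\le4q\big(\bar\ell_O^{\,2}+\bar\ell_{O'}^{\,2}\big).$$
The events $\{\bar\ell_O^{\,2}<c_5^2s^2/32\}$ are therefore disjoint. By Lemma 3, one of them has probability at most $1/2$ under its own model, and under that model $\mathbb E\bar\ell^{\,2}\ge c_5^2s^2/64$. ∎
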